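# A Short Convergence Proof for the Direct Algorithm for Vertical Complementarity Problems with *P*-Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Ebiefung, Habetler, Kostreva and Szanc showed that their direct algorithm solves the vertical generalized linear complementarity problem in finitely many steps, without repeating a basic matrix, whenever the matrix of the problem is a vertical block *P*-matrix. We give a short, self-contained proof. It compares two iterates and uses only elementary properties of determinants. It needs no induction on the number of blocks, no principal pivot transforms and no nondegeneracy assumption. Existence and uniqueness of the solution come out as conclusions.

## Keywords

Vertical Linear Complementarity Problem, *P*-Matrix, Least-Index Rule, Finite Termination

## 1. Introduction

Given an $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $w,z\in\mathbb R^n$ with

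$$w=Mz+q,\qquad w\ge0,\quad z\ge0,\qquad z_jw_j=0\quad(j=1,\dots,n).\tag{1}$$

Murty [1] proved that pivoting on the negative variable of least index solves (1) in finitely many steps when $M$ is a *P*-matrix. Rohn [2] later gave a short proof.

In the vertical generalization, $M$ is replaced by an $m\times n$ matrix $N$ whose rows are divided into blocks of sizes $m_1,\dots,m_n$. Given $q\in\mathbb R^m$, one asks for $w\in\mathbb R^m$ and $z\in\mathbb R^n$ with

$$w=Nz+q,\qquad w\ge0,\quad z\ge0,\qquad z_j\prod_{i=1}^{m_j}w^j_i=0\quad(j=1,\dots,n).\tag{2}$$

Cottle and Dantzig [3] introduced (2) and proved it solvable for vertical block *P*-matrices. Uniqueness for this class is due to Habetler and Szanc [4].

In 2017, Ebiefung, Habetler, Kostreva and Szanc [5] extended Murty's method to (2). Their main result [5, Theorem 6] is that, for a vertical block *P*-matrix, the method never repeats a basic matrix and ends with a solution. The proof is an induction on $n$, supported by four lemmas on leading subproblems and an auxiliary theorem. It also uses the existence and uniqueness results above, a theorem of Gale and Nikaido [6], and the invariance of the block *P*-property under principal pivots.

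Such methods can also be studied through the digraphs of Stickney and Watson [7], now called unique sink orientations. On cubes, finiteness of Murty's rule then follows by an easy induction [8]. Gärtner, Morris and Rüst [9] carried the model over to (2). This approach first requires unique solvability of the subproblems, and it presupposes nondegeneracy (see [10, Section 2]). Perturbing $q$ does not by itself recover the theorem of [5], because a zero basic variable may become negative and change the pivot sequence.

This paper proves the full theorem from one observation: *from one pivot in a block to the next, every variable of that block strictly increases, provided no higher block is pivoted in between.* We have not found this argument for (2) in the literature, but its ingredients are classical:

- Lemma 2 is the block form of the sign property of *P*-matrices [6], [11]. It goes back to [3]; see [10, Theorem 3.2]. Morris [12, proof of Theorem 1] applies it, as we do, by ruling out all blocks but one.
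- Its proof below uses the nonsingularity of row-wise convex combinations, which is familiar from the row $\mathcal W$-property [13], [14].
- Comparing two iterates by the sign property is the idea of [2], the closest earlier proof, and it also appears in [5, Theorem 5].
- Looking at the largest index pivoted in a cycle is Bland's device [15].

Section 2 fixes the notation. Section 3 states the algorithm and contains the whole proof. Section 4 compares the proof with earlier ones.

## 2. Notation and Definitions

Inequalities between vectors hold entrywise. In particular, $x<y$ means that every entry of $x$ is strictly less than the corresponding entry of $y$.

**Definition 1.** A *vertical block matrix of type* $(m_1,\dots,m_n)$ is a real matrix $N$ formed by stacking blocks $N^1,\dots,N^n$, where $N^j$ is $m_j\times n$ and $m_j\ge1$. We put $m=\sum_j m_j$ and partition $w,q\in\mathbb R^m$ in the same way. A *representative submatrix* is an $n\times n$ matrix whose $j$th row is a row of $N^j$ for each $j$. We call $N$ a *vertical block P-matrix* if all principal minors of all representative submatrices are positive.

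From now on, $N$ is a vertical block *P*-matrix and $q\in\mathbb R^m$ is arbitrary.

**Definition 2.** For $z\in\mathbb R^n$, put $w=Nz+q$ and list the *variables of block* $j$ as

$$s^j(z)=\big(s^j_0(z),s^j_1(z),\dots,s^j_{m_j}(z)\big)=\big(z_j,w^j_1,\dots,w^j_{m_j}\big).$$

Let $a^j_0$ be the $j$th unit row vector, and for $i\ge1$ let $a^j_i$ be the $i$th row of $N^j$. Then

$$s^j_i(z')-s^j_i(z)=a^j_i(z'-z).$$

The pair $(Nz+q,z)$ solves (2) if and only if

$$\min_i s^j_i(z)=0\qquad(j=1,\dots,n).\tag{3}$$

**Definition 3.** A *basis* is specified by a tuple $\sigma=(\sigma_1,\dots,\sigma_n)$ with $\sigma_j\in\{0,\dots,m_j\}$. The variable $s^j_{\sigma_j}$ is the *nonbasic* variable of block $j$, and the others are *basic*. A *basic point* of $\sigma$ is a solution $z$ of the linear system

$$s^j_{\sigma_j}(z)=0\qquad(j=1,\dots,n).\tag{4}$$

The coefficient matrix of (4), whose $j$th row is $a^j_{\sigma_j}$, is denoted by $A_\sigma$.

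The *related basic matrix* $B_\sigma$ of [5] arises from the $m\times m$ identity matrix as follows: for each $j$ with $\sigma_j\ge1$, replace the column belonging to $w^j_{\sigma_j}$ by the $j$th column of $-N$. Thus $B_\sigma r=q$ is the system $w-Nz=q$ with the nonbasic variables set to zero, and eliminating $w$ from it gives (4). The $j$th column of $-N$ is negative in block $j$, so it is not a unit vector. Hence distinct bases have distinct related basic matrices.

## 3. The Algorithm

**Step 1.** Choose any basis $\sigma(0)$ and set $t=0$.

**Step 2.** Compute the basic point $z(t)$ of $\sigma(t)$. If $s^j(z(t))\ge0$ for all $j$, stop.

**Step 3.** Let $k=k(t)$ be the least index for which $s^k(z(t))$ has a negative entry. Choose any $l$ with $s^k_l(z(t))<0$.

**Step 4.** Obtain $\sigma(t+1)$ from $\sigma(t)$ by changing its $k$th entry to $l$. Increase $t$ by one and return to Step 2.

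We say that stage $t$ *pivots in block* $k(t)$. The algorithm of [5] is the special case that starts from $\sigma(0)=(0,\dots,0)$ and chooses the first negative variable of block $k$ in the column order of $B_{\sigma(t)}$.

**Lemma 1.** *For every basis $\sigma$ we have $\det A_\sigma>0$. Hence $\sigma$ has exactly one basic point, and Step 2 is well defined.*

**Proof.** Expand the determinant along the rows with $\sigma_j=0$. What remains is a principal minor of a representative submatrix, or $1$ if no rows remain. ∎

**Lemma 2.** *If $z\ne z'$, then there is a block $j$ with $s^j(z)<s^j(z')$ or $s^j(z)>s^j(z')$.*

**Proof.** Suppose there is no such block, and put $d=z'-z$. For each $j$, the numbers $a^j_0d,\dots,a^j_{m_j}d$ are neither all positive nor all negative. So there are weights $\lambda^j_i\ge0$ with $\sum_i\lambda^j_i=1$ and $\sum_i\lambda^j_ia^j_id=0$.

Let $A$ be the matrix whose $j$th row is $\sum_i\lambda^j_ia^j_i$, so that $Ad=0$. The determinant is linear in each row, so

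$$\det A=\sum_\sigma\lambda^1_{\sigma_1}\cdots\lambda^n_{\sigma_n}\det A_\sigma .$$

The coefficients are nonnegative and sum to $1$, so $\det A>0$ by Lemma 1. Hence $d=0$, a contradiction. ∎

**Theorem 3.** *Let $N$ be a vertical block P-matrix. Suppose that stages $t<u$ both pivot in block $k$, and that all stages between them pivot in blocks below $k$. Then*

$$s^k(z(t))<s^k(z(u)).$$

**Proof.** Write $z=z(t)$ and $z'=z(u)$. The variable $s^k_l$ chosen at stage $t$ is still nonbasic at stage $u$, so

$$s^k_l(z)<0=s^k_l(z').\tag{5}$$

Thus $z\ne z'$, and by Lemma 2 the tuples $s^j(z)$ and $s^j(z')$ are strictly ordered for some $j$.

This cannot happen for $j<k$: both tuples are nonnegative by Step 3 and contain a zero by (4), so they have the same minimum.

It cannot happen for $j>k$: here $\sigma_j(t)=\sigma_j(u)$, so both tuples vanish in the same position.

Therefore $j=k$, and (5) gives the direction of the inequality. ∎

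**Theorem 4.** *Let $N$ be a vertical block P-matrix of type $(m_1,\dots,m_n)$ and let $q\in\mathbb R^m$. For any starting basis and any choices in Step 3, no basis, and hence no related basic matrix, occurs twice. The algorithm stops after at most $\prod_{j=1}^n(m_j+1)-1$ pivots with a solution of (2), and this solution is unique.*

**Proof.** Suppose that $\sigma(t)=\sigma(u)$ with $t<u$. Let $k$ be the highest block pivoted in stages $t,\dots,u-1$, and let $t_1<\dots<t_p$ be those of these stages that pivot in block $k$. Put $l=\sigma_k(t)=\sigma_k(u)$.

In this interval, the $k$th entry of the basis changes only through the pivots at $t_1,\dots,t_p$. So $s^k_l$ is nonbasic at stage $t_1$, and it is the variable chosen at stage $t_p$. This gives

$$s^k_l(z(t_1))=0>s^k_l(z(t_p)).$$

But Theorem 3, applied to consecutive members of $t_1,\dots,t_p$, gives $s^k(z(t_1))\le s^k(z(t_p))$, which is also trivially true if $p=1$. This contradiction shows that no basis recurs.

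There are $\prod_j(m_j+1)$ bases, so the algorithm stops within the stated number of pivots. Its last point has all variables nonnegative and satisfies (4). It therefore satisfies (3) and solves (2).

Finally, if $z$ and $z'$ both satisfy (3), then $s^j(z)$ and $s^j(z')$ have the same minimum for every $j$. Lemma 2 forces $z=z'$. ∎

## 4. Discussion and Conclusions

Theorem 4 contains Theorem 6 of [5] at full strength. Basic variables may vanish at any stage, so degenerate problems need no separate treatment. The starting basis and the choice of a negative variable within the least infeasible block are both free.

The auxiliary Theorem 5 of [5] follows as well. A variable that becomes basic through a pivot in block $n$ has value zero at that stage. By Theorem 3 it is positive at every later pivot in block $n$, so it never becomes nonbasic again.

The proof in [5] starts from the solution, known beforehand to exist and be unique. It splits into cases according to the last block of that solution and follows the algorithm through subproblems and transformed problems. The proof above compares iterates only with each other, in the original coordinates. This removes the induction on $n$, the subproblems and the transforms, together with the outside theorems they require. It also reproves the existence and uniqueness results of [3] and [4] for vertical block *P*-matrices.

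For the LCP, the short argument of [2] can end in an immediate contradiction. Each block has only two variables, and it cannot be pivoted twice unless a higher block is pivoted in between. This fails for larger blocks, even when $n=1$. Theorem 3 is the replacement: repeated pivots in a block are possible, but they raise all of its variables together.

The bound in Theorem 4 is simply a count of bases, and we do not claim that it is attained for every type. Exponentially many pivots can occur already for the LCP [16].
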